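\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\bE{{\mathbb{E}}}
\newcommand\bR{{\mathbb{R}}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Speed and Damping: A Short Proof]
{Speed and Damping in the Stochastic Wave Equation:
A Short Proof of the Liu--Lototsky Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 62F12; Secondary 60G15, 60H15, 62M05}
\keywords{Equipartition of Energy, Gaussian Coupling,
Maximum Likelihood, Stochastic Wave Equation}

\begin{abstract}
A short proof is given that the spectral maximum likelihood estimator of
the two coefficients of a damped stochastic wave equation is strongly
consistent and jointly asymptotically normal. The Fisher information is
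read off from the energy balance, without solving the equation. Both
conclusions then follow from one fourth-moment inequality, and no central
limit theorem is used.
\end{abstract}

\maketitle

\section{Introduction}

A string that is clamped at both ends, starts from rest, and is forced by
space-time white noise $\dot W$ obeys the equation
\begin{equation}
\label{wave}
u_{tt}=\theta_1u_{xx}+\theta_2u_t+\dot W,\qquad 0<t<T,\quad 0<x<\pi,
\end{equation}
with $u=u_t=0$ at $t=0$ and $u=0$ at $x=0,\pi$. Let $u_k(t)$, $k\geq1$, be
the coefficients of $u(t,\cdot)$ in the basis
$\varphi_k(x)=\sqrt{2/\pi}\,\sin(kx)$. The problem is to recover
$\theta=(\theta_1,\theta_2)^\top$ by maximum likelihood from the paths of
$u_1,\ldots,u_N$ on the fixed interval $[0,T]$.

Estimators of this kind go back to Huebner, Khasminskii, and Rozovskii
\cite{HKR} in the parabolic case. For \eqref{wave}, the problem was solved
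by Liu and Lototsky \cite{LL1}. They express each mode through a
trigonometric kernel, use the kernels to compute the asymptotic means of
three quadratic statistics, and then apply the strong law of large numbers
five times and the martingale central limit theorem twice. Their sequel
\cite[Theorem 4.1]{LL2} follows the same scheme for more general equations
and shows that the two Gaussian limits are independent. Later work also
starts from the explicit kernels: Delgado-Vences and Pavon-Espa\~nol
\cite{DP} treat the undamped equation by the Malliavin--Stein method, and
Prakasa Rao \cite{PR} treats fractional noise by martingale limit theorems.

The purpose of this note is a simpler proof of the main result of
\cite{LL1}.

\begin{theorem}[Liu and Lototsky]
\label{th:intro}
Let $\theta_1>0$, $\theta_2\in\bR$, and $T>0$. As $N\to\infty$, the maximum
likelihood estimator $\hat\theta_N$ tends to $\theta$ with probability one,
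and $\diag(N^{3/2},N^{1/2})(\hat\theta_N-\theta)$ converges in distribution
to a non-degenerate zero-mean Gaussian vector.
\end{theorem}

The proof has two parts. In Section 2, the energy balance replaces the
kernels and the oscillatory integrals. In Section 3, where the theorem is
restated with the limiting covariance, a single inequality replaces the
seven appeals to limit theorems. It says that a Gaussian vector with many
small independent components has almost constant length. As a result, the
observed information is almost deterministic and the score is almost a
Wiener integral. The two textbook facts that we quote, the likelihood
formula defining the estimator and L\'evy's characterization of Brownian
motion, are stated in the Appendix.

The individual devices are known. The virial identity and the energy with
a cross term, both used in Section 2, are classical for damped
oscillations. Ziebell \cite{Z} related the Fisher information to
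equipartition of energy, for local measurements and by means of
Riemann--Lebesgue operators. The matrix form of the estimation error is
standard; see, for example, \cite{TZ}. Summing fourth moments to get
convergence with probability one is Cantelli's argument. The coupling
\eqref{coupling} is the scalar case of the one used by Eldan, Mikulincer,
and Zhai \cite{EMZ} for sums of independent random vectors.

We work on a filtered probability space satisfying the usual conditions.
The noise is $\dot W=\sum_{k\geq1}\dot w_k\varphi_k$, where the $w_k$ are
independent standard Brownian motions relative to the filtration
$\{\mathcal F_t\}$. Vectors are columns, and $\mathcal N(0,\Sigma)$ is the
zero-mean Gaussian law with covariance $\Sigma$. Constants implied by
$O(\cdot)$ never depend on $k$, $N$, or $t\in[0,T]$.

\section{Energy in the Stochastic Wave Equation}

\begin{definition}
The solution of \eqref{wave} is the series
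$u=\sum_{k\geq1}u_k\varphi_k$, where
\begin{equation}
\label{modes}
du_k=v_k\,dt,\qquad dv_k=(-\theta_1k^2u_k+\theta_2v_k)\,dt+dw_k,
\end{equation}
and $u_k(0)=v_k(0)=0$.
\end{definition}

System \eqref{modes} is the weak form of \eqref{wave} tested against
$\varphi_k$, so these are the same modes as in \cite{LL1}. Being linear
with constant coefficients and additive noise, the system has a unique
solution, which is a continuous zero-mean Gaussian process with continuous
covariance. The pairs $(u_k,v_k)$, $k\geq1$, are independent. Put
$$
C=C(\theta_2,T)=\frac12\int_0^T\!\!\int_0^te^{\theta_2s}\,ds\,dt>0.
$$
Thus $C=(e^{\theta_2T}-\theta_2T-1)/(2\theta_2^2)$ if $\theta_2\neq0$, and
$C=T^2/4$ if $\theta_2=0$.

\begin{theorem}
\label{th:energy}
For every $\theta_1>0$ and $\theta_2\in\bR$,
\begin{gather}
\label{bound}
k^2\,\bE u_k^2(t)+\bE v_k^2(t)=O(1),\qquad
k^2\,\bE\int_0^Tu_kv_k\,dt=O(1),\\
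\label{equi}
\theta_1k^2\,\bE\int_0^Tu_k^2\,dt=C+O(1/k),\qquad
\bE\int_0^Tv_k^2\,dt=C+O(1/k).
\end{gather}
\end{theorem}

\begin{proof}
The functions $p=\theta_1k^2\,\bE u_k^2$, $q=\bE v_k^2$, and
$r=\bE(u_kv_k)$ vanish at $t=0$. By the It\^o formula,
\begin{equation}
\label{balance}
p'=2\theta_1k^2r,\qquad (p+q)'=2\theta_2q+1,\qquad r'=q-p+\theta_2r.
\end{equation}
The second equation (the energy balance) and Gronwall's inequality give
$p+q\leq Te^{2|\theta_2|T}$, and the first gives
$k^2\int_0^Tr\,dt=p(T)/(2\theta_1)$. This proves \eqref{bound}. By the
Cauchy--Schwarz inequality, we also get $r=O(1/k)$.

By \eqref{balance}, the function $g=p+q-\theta_2r$ satisfies
$g'=\theta_2g+1$, so that $g(t)=\int_0^te^{\theta_2s}ds$ for every $k$.
Integrating $g$, and then the third equation in \eqref{balance} (the virial
identity), we find
$$
\int_0^T(q+p)\,dt=2C+\theta_2\int_0^Tr\,dt,\qquad
\int_0^T(q-p)\,dt=r(T)-\theta_2\int_0^Tr\,dt.
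$$
Since $r=O(1/k)$, this is \eqref{equi}.
\end{proof}

\begin{remark}
By \eqref{bound}, the series for $u$ converges in
$L_2(\Omega\times(0,T)\times(0,\pi))$. The proof does not distinguish
oscillatory modes from overdamped ones, so the conditions $\theta_1\geq1$
and $|\theta_2|\leq1$, adopted in \cite{LL1} for convenience, are not
needed.
\end{remark}

\section{Estimating the Two Coefficients}

With $X_k=(-k^2u_k,\,v_k)^\top$, the second equation in \eqref{modes} is a
linear regression:
\begin{equation}
\label{regression}
dv_k=\theta^\top X_k\,dt+dw_k.
\end{equation}
Observing $u_k$ is the same as observing $v_k=\dot u_k$, and $X_k(t)$ is
determined by the path of $v_k$ up to time $t$. By Theorem \ref{th:lik} and
the independence of the modes, the log-likelihood at $\vartheta\in\bR^2$ is
$\vartheta^\top B_N-\frac12\vartheta^\top J_N\vartheta$, where
$$
B_N=\sum_{k=1}^N\int_0^TX_k\,dv_k,\qquad
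J_N=\sum_{k=1}^N\int_0^TX_kX_k^\top dt.
$$
The matrix $J_N$ is positive definite with probability one. Indeed, if
$h^\top J_Nh=0$ for some $h\neq0$, then $h_2\dot u_1=h_1u_1$ on $[0,T]$.
As $u_1(0)=0$, this forces $u_1\equiv0$ and hence $w_1\equiv0$. The maximum
likelihood estimator is therefore
$$
\hat\theta_N=(\hat\theta_{1,N},\hat\theta_{2,N})^\top=J_N^{-1}B_N,
$$
which is the estimator of \cite{LL1} in matrix form. We now prove Theorem
\ref{th:intro} and identify the limit.

\begin{theorem}
\label{th:main}
Let $\theta_1>0$, $\theta_2\in\bR$, and $A_N=\diag(N^{3/2},N^{1/2})$. As
$N\to\infty$, we have $\hat\theta_N\to\theta$ with probability one and
$$
A_N(\hat\theta_N-\theta)\to
\mathcal N\left(0,\ \diag\left(\frac{3\theta_1}{C(\theta_2,T)},\,
\frac{1}{C(\theta_2,T)}\right)\right)
$$
in distribution.
\end{theorem}

\begin{proof}
Define the normalized information and score by
$$
\Gamma_N=A_N^{-1}J_NA_N^{-1},\qquad
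S_N=\sum_{k=1}^N\int_0^TA_N^{-1}X_k\,dw_k.
$$
By \eqref{regression}, $B_N=J_N\theta+A_NS_N$, that is,
\begin{equation}
\label{error}
A_N(\hat\theta_N-\theta)=\Gamma_N^{-1}S_N.
\end{equation}
By Theorem \ref{th:energy}, the diagonal entries of $\bE J_N$ are
$CN^3/(3\theta_1)+o(N^3)$ and $CN+o(N)$, and the off-diagonal entries are
$O(N)$. Hence
\begin{equation}
\label{mean}
\bE\Gamma_N\to\Gamma:=\diag\big(C/(3\theta_1),\,C\big).
\end{equation}

\emph{The inequality.} Fix $h\in\bR^2$ and, for $k\leq N$, put
$$
f_k=h^\top A_N^{-1}X_k
=\frac{1}{\sqrt N}\Big(h_2v_k-h_1\frac kN\,ku_k\Big),
\qquad Q_N=\sum_{k=1}^Nf_k^2,
$$
so that $h^\top\Gamma_Nh=\int_0^TQ_N\,dt$. For each $t$, the variables
$f_k(t)$ are independent, zero-mean, and Gaussian, with variances $O(1/N)$
by \eqref{bound}. Thus the variables $\eta_k=f_k^2(t)-\bE f_k^2(t)$ are
independent, with $\bE\eta_k=0$ and $\bE\eta_k^4=O(N^{-4})$. In the
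expansion of $(\sum_k\eta_k)^4$, a term in which some index occurs exactly
once has mean zero. Therefore
\begin{equation}
\label{key}
\bE\big(Q_N(t)-\bE Q_N(t)\big)^4
\leq3\sum_{j,k=1}^N\bE\big(\eta_j^2\eta_k^2\big)=O(N^{-2}).
\end{equation}

\emph{The coupling.} Write $(f_1,\ldots,f_N)=\sqrt{Q_N}\,\nu$, where
$\nu(t)$ is a unit vector in $\bR^N$, chosen to be $(1,0,\ldots,0)$ when
$Q_N(t)=0$. The continuous martingale
$\beta_N(t)=\sum_{k=1}^N\int_0^t\nu_k\,dw_k$ has quadratic variation $t$,
so it is a Brownian motion by Theorem \ref{th:levy}. We have
\begin{equation}
\label{coupling}
h^\top S_N=\int_0^T\!\sqrt{Q_N}\,d\beta_N=\zeta_N+\rho_N,
\quad\text{where}\quad
\zeta_N=\int_0^T\!\sqrt{\bE Q_N}\,d\beta_N.
\end{equation}
The integrand in $\zeta_N$ is not random, so the law of $\zeta_N$ is
exactly $\mathcal N(0,h^\top\bE\Gamma_N\,h)$. For the remainder, the It\^o
isometry, the inequality $(\sqrt x-\sqrt y)^2\leq|x-y|$, and \eqref{key}
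give
\begin{equation}
\label{rho}
\bE\rho_N^2\leq\int_0^T\bE|Q_N-\bE Q_N|\,dt=O(N^{-1/2}).
\end{equation}
Together with \eqref{mean}, this shows that
$h^\top S_N\to\mathcal N(0,h^\top\Gamma h)$ in distribution. Since $h$ is
arbitrary, $S_N\to\mathcal N(0,\Gamma)$ in distribution.

\emph{Conclusion.} By \eqref{key} with H\"older's inequality, by
$\bE\zeta_N^4=O(1)$, and by \eqref{rho}, the three terms of the series
$$
\sum_{N\geq1}\left(\big(h^\top(\Gamma_N-\bE\Gamma_N)h\big)^4
+\Big(\frac{\zeta_N}{\sqrt N}\Big)^4
+\Big(\frac{\rho_N}{\sqrt N}\Big)^2\right)
$$
have expectations $O(N^{-2})$, $O(N^{-2})$, and $O(N^{-3/2})$,
respectively. With probability one, the series therefore converges and each
of the three terms tends to zero. Taking $h^\top=(1,0)$, $(0,1)$, and
$(1,1)$, and using the symmetry of $\Gamma_N$, we obtain
$$
\Gamma_N\to\Gamma\quad\text{and}\quad N^{-1/2}S_N\to0
\quad\text{with probability one.}
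$$
Dividing \eqref{error} by $\sqrt N$ now gives
$N(\hat\theta_{1,N}-\theta_1)\to0$ and $\hat\theta_{2,N}-\theta_2\to0$ with
probability one. Finally, \eqref{error} and Slutsky's lemma give
$A_N(\hat\theta_N-\theta)\to\mathcal N(0,\Gamma^{-1})$ in distribution.
\end{proof}

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

Two classical facts were quoted in Section 3. The first serves only to
identify $J_N^{-1}B_N$ as the maximum likelihood estimator; see
\cite[Theorems 7.5 and 7.6]{LSh}.

\begin{theorem}[Likelihood Formula]
\label{th:lik}
Let $dv=a_t(v)\,dt+dw$ and $v(0)=0$, where $w$ is a standard Brownian
motion and $a$ is a non-anticipating functional such that
$\int_0^Ta_t^2(v)\,dt<\infty$ with probability one. Then the law of $v$ on
$[0,T]$ has a density with respect to the Wiener measure, and the value of
this density at $v$ is
$$
\exp\left(\int_0^Ta_t(v)\,dv(t)-\frac12\int_0^Ta_t^2(v)\,dt\right).
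$$
\end{theorem}

\begin{theorem}[L\'evy's Characterization]
\label{th:levy}
A continuous martingale $\beta$ on $[0,T]$ with $\beta(0)=0$ and quadratic
variation $t$ is a standard Brownian motion.
\end{theorem}

\begin{proof}
We recall the argument of Kunita and Watanabe. For $\lambda\in\bR$, the
bounded process $\exp(i\lambda\beta(t)+\lambda^2t/2)$ is a martingale by
the It\^o formula. Hence
$\bE\big(e^{i\lambda(\beta(t)-\beta(s))}\,\big|\,\mathcal F_s\big)
=e^{-\lambda^2(t-s)/2}$ for $s<t$.
\end{proof}

\end{document}
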